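# When Can Downstream Data Boost Self-Supervised Learning? A Cheeger Inequality for Label Complexity

Claude

*Autonomous unpublished manuscript*

## Abstract

Standard self-supervised learning (SSL) fixes its representation before seeing any downstream label. Teng et al. (2022) asked whether using labels earlier can help, and showed that one family of losses for doing so can fail. We study the question for all algorithms and all pretext distributions. Let α be the probability that two inputs sharing a pretext label have different downstream labels. If any learner guarantees error Kα + ε from n labels, then a label-free data filter, nonlinear canonical correlation analysis and a linear probe guarantee error O(K²α + ε) from O(n) labels at inputs chosen in advance. With a factor log(1/ε) more labels, the result covers adaptive learners and also holds within the i.i.d. model. For denoising of log-concave data, and for all nondegenerate Gaussian pretext tasks, K² improves to K, so the error guarantee is optimal up to an absolute constant. Under random masking the square is necessary, and a processor trained on downstream data needs exponentially fewer labels than a linear probe on any label-free representation.

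## 1 INTRODUCTION

Pretext-based SSL learns a representation of an input $x$ from a pretext label $z$, and then fits a linear predictor of the downstream label $y$. Lee et al. (2021) proved that few labels are needed under the Conditional Independence (CI) condition $x\perp z\mid y$. Without CI, the representation also keeps shared information that is irrelevant to $y$, and the label cost grows.

Teng et al. (2022) proposed to spend some labels on a *processor* that refines the data before pretraining. They showed that minimizers of their processor losses can fail when labels are scarce. This leaves open whether a better algorithm would succeed, and they left a proof of an actual boost to future work. The underlying question is:

<p align="center"><i>How much can the best possible use of downstream data gain over a representation learned without it?</i></p>

We measure a task by the probability $\alpha$ that its label differs between two inputs with the same pretext label. Guarantees for SSL commonly take the form $K\alpha+\varepsilon$, where $K$ depends on the pretext distribution and the label budget. We compare the best such guarantee over all learners with the one achieved by label-free pretraining.

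Section 2 formulates the comparison. Section 3 designs a processor that uses no labels: it is a filter that minimizes a convex measure of the dimension shared by $x$ and $z$. Section 4 proves that this dimension is a lower bound on the label cost of every learner. Section 5 gives a pretext task on which downstream data bring an exponential boost. The proofs are in the supplementary material.

Our contributions are the following.

- *A limit on boosting.* For every pretext distribution, any guarantee $K\alpha+\varepsilon$ implies the guarantee $O(K^2\alpha+\varepsilon)$ for label-free pretraining. The constants do not depend on the dimension, the number of labels or the number of classes.
- *Optimality for denoising.* For log-concave data under Gaussian noise, the guarantee improves to $O(K\alpha+\varepsilon)$. This determines the non-adaptive label complexity of each such distribution up to absolute constants in the parameters.
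- *A provable boost.* Under random masking of $D$ bits, $O(\log D)$ labels given to a processor achieve what a label-free linear probe cannot achieve with $D/10$ labels. The same example shows that $K^2$ cannot be improved in general.

## 2 NOTATIONS AND PROBLEM FORMULATION

**Data Distribution.** The pair $(x,z)\sim\mathcal P$ takes values in Borel subsets $\mathcal X,\mathcal Z$ of Euclidean spaces, and $\mu$ is the law of $x$. As in the lower bounds of Teng et al. (2022), pretext data are unlimited, so $\mathcal P$ is known. All maps are measurable. The letters $c,C$ denote positive absolute constants.

A *positive pair* $(x,x')$ consists of two conditionally independent draws of the input given $z$. A *task* is a function $h:\mathcal X\to\{\pm1\}$, with label $y=h(x)$ and disagreement
$$\alpha(h)=\Pr[h(x)\ne h(x')].$$
This lies between the Bayes error of predicting $y$ from $z$ and twice that error. The setting includes contrastive learning, with $z$ a natural example and $x$ its augmentation.

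On $L^2(\mu)$ define $Lf(x)=f(x)-\mathbb E[f(x')\mid x]$. For scalar or vector $f$, write
$$\mathcal E(f)=\min_g\mathbb E\|f(x)-g(z)\|^2=\tfrac12\mathbb E\|f(x)-f(x')\|^2.$$
Then $0\preceq L\preceq I$, and $\mathcal E(f)=\langle f,Lf\rangle$ for scalar $f$. For a task, $\mathcal E(h)=2\alpha(h)$.

**Learners.** A learner knows $\mathcal P$, obtains the labels of at most $n$ inputs, and outputs a classifier. It may be randomized and computationally unbounded. We consider three increasingly powerful kinds:

- an *i.i.d.* learner draws its inputs independently from $\mu$;
- a *non-adaptive* learner chooses them in any way before seeing a label;
- an *adaptive* learner chooses each input after seeing the earlier labels.

Processor training, joint training and fine-tuning are all covered.

**Definition 1 (Accuracy).** A learner is *$(K,\varepsilon)$-accurate* if its expected classification error is at most $K\alpha(h)+\varepsilon$ for every task $h$. Let $N(K,\varepsilon)$ be the least number of labels used by such a non-adaptive learner.

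A learner that only promises error $\varepsilon$ on tasks with $\alpha(h)\le\alpha_0$ is $(1/\alpha_0,\varepsilon)$-accurate. Our lower bounds therefore apply to it too.

**Conditional Independence.** Teng et al. (2022) require a processor $f$ to have zero partial covariance $\mathrm{Cov}[f(x),z\mid y]$ and to predict $y$ as well as possible by a linear map. Here $f=h$ meets both criteria, so a processor always exists and only its label cost is in question.

A classifier $f$ with error $e$ meets the criteria approximately. Its squared prediction error is $4e$, and its partial covariance $\mathbb E[(f-\mathbb E[fy]y)z^\top]$ has norm at most $2\sqrt e\,\|\mathbb E zz^\top\|_{\rm op}^{1/2}$.

## 3 LEARNING A PROCESSOR WITHOUT LABELS

### 3.1 Loss Design

An *$\varepsilon$-filter* is a weight function $w:\mathcal X\to[0,1]$ with $\mathbb Ew\ge1-\varepsilon$. We also write $w$ for the operator of multiplication by $w$. For a penalty $\lambda>0$ and a representation $\psi:\mathcal X\to\mathbb R^k$ with $\mathbb E\psi\psi^\top=I_k$, let
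$$J(w,\psi)=\mathbb E\big[w(x)\|\psi(x)\|^2\big]-\lambda\min_g\mathbb E\|\psi(x)-g(z)\|^2 .$$
For $w\equiv1$, maximizing $J$ is nonlinear canonical correlation analysis (CCA), a form of the pretext step studied by Lee et al. (2021). Define
$$R_\lambda(w)=\sup_{k\ge0,\ \psi}J(w,\psi)=\operatorname{tr}(w-\lambda L)_+,\qquad r(\lambda,\varepsilon)=\min_{\varepsilon\text{-filters }w}R_\lambda(w).$$
The quantity $R_\lambda(w)$ is a soft count of the features that are predictable from $z$ and survive the filter. It is convex and weak\* lower semicontinuous in $w$, so the minimum is attained.

The pipeline has three steps, and only the last uses labels.

- *Step 0 (processor):* Choose an $\varepsilon$-filter $w$ with small $R_\lambda(w)$.
- *Step 1 (pretext):* Maximize $J(w,\psi)-k/2$. That is, let $\psi$ be an orthonormal basis of the spectral subspace $U$ of $w-\lambda L$ above $1/2$.
- *Step 2 (downstream):* Fit a linear predictor $\hat f=\hat\beta^\top\psi$ and classify by its sign.

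Some filtering is needed to keep the dimension small. Suppose $z=x$, one atom has mass $1-\varepsilon$, and the remaining mass is split among many atoms. One label gives error $\varepsilon$, but $R_\lambda(1)$ is the number of atoms.

For i.i.d. labels we also need the retained features to be visible in a random sample. A positive trace-class operator has a spectral decomposition $M=\sum_i m_i\otimes m_i$, and its *diagonal* is the function $\sum_i m_i(x)^2$.

**Definition 2 (Flatness).** A filter $w$ is *$\kappa$-flat* if $w-\lambda L\preceq4M$ for some $0\preceq M\preceq I$ whose diagonal is at most $\kappa$ almost everywhere.

Flatness implies $R_\lambda(w)\le4\kappa$. When $\mathcal X$ is finite, minimizing either $R_\lambda(w)$ or $\kappa$ is a semidefinite program of size polynomial in $|\mathcal X|$.

### 3.2 Rationality of Loss

The error of the pipeline is controlled by how well the task can be smoothed:
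$$S_\lambda(h)=\inf_{f:\mathcal X\to[-1,1]}\Big\{\mathbb E(h-f)^2+\lambda\mathcal E(f)\Big\}\ \le\ 2\lambda\,\alpha(h).\tag{1}$$

**Theorem 1 (Rationality of Loss).** *Let $w$ be an $\varepsilon$-filter with $R_\lambda(w)<\infty$. Then $\dim U\le2R_\lambda(w)$, and there are probes, linear in the labels, with the following guarantees for every task $h$.*

*(a) With at most $CR_\lambda(w)$ non-adaptive labels, $\mathbb E(\hat f-h)^2\le C(S_\lambda(h)+\varepsilon)$.*

*(b) If $w$ is $\kappa$-flat, then with $t\lceil16\kappa\rceil$ i.i.d. labels, $\mathbb E(\hat f-h)^2\le C(S_\lambda(h)+\varepsilon)+2^{-t}$.*

The classification error is at most the squared error.

**Remark 1.** All our upper bounds in terms of $\alpha$ extend to any number of classes. Run the probe on one-hot labels. By linearity, its squared error equals its average squared error over the binary tasks obtained by giving each class an independent random sign. None of these has larger disagreement than the original task.

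## 4 DOWNSTREAM DATA PROVABLY GIVE A LIMITED BOOST

### 4.1 Results for Every Pretext Distribution

Our main theorem is a converse to Theorem 1. Any accurate learner, however it uses its labels, forces a good filter to exist. Write $\ell=\lceil\log_2(1/\varepsilon)\rceil$. Statements involving $\ell$ assume $\varepsilon>0$.

**Theorem 2 (Cheeger Inequality for Label Complexity).** *Let $\mathcal P$ be arbitrary, and let $K\ge1$ and $0\le\varepsilon\le1/2$. Suppose that a $(K,\varepsilon)$-accurate learner uses $n\ge1$ labels. Set $\lambda=(744K)^2$. Then there is a $288\varepsilon$-filter $w$ such that*

*(a) $R_\lambda(w)\le4n$, if the learner is non-adaptive;*

*(b) $R_\lambda(w)\le4n\ell$, if the learner is adaptive;*

*(c) $w$ is $512n$-flat, if the learner is i.i.d.*

Combining this with Theorem 1 and (1) gives the comparison we want.

**Corollary 1 (Limit on Boosting).** *Under the assumptions of Theorem 2, the label-free pipeline has error at most $C(K^2\alpha(h)+\varepsilon)$ on every task, with the following label budget.*

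| Labels of the given learner | Labels of the pipeline |
|---|---|
| $n$, non-adaptive | $Cn$, non-adaptive |
| $n$, adaptive | $Cn\ell$, non-adaptive |
| $n$, i.i.d. | $Cn\ell$, i.i.d. |

The pipeline never runs the given learner. It needs only $\mathcal P$ and the parameters.

The proof turns any family of features that are predictable from $z$ into a random classification task with small disagreement. A learner can succeed on this task only if a few labeled inputs nearly span the features. Convex duality then gives one filter that works for all families at once.

**Remark 2.** For $\varepsilon=0$ nothing is filtered, and part (a) implies that $L$ has at most $8n$ eigenvalues below $c/K^2$. Higher-order Cheeger inequalities relate eigenvalues to partitions into many parts, and must lose a factor that grows with the number of parts (Louis et al., 2012; Lee et al., 2014). No such factor appears when partitions are replaced by label complexity.

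### 4.2 Optimality for Denoising

The square in Corollary 1 comes from the choice $f=h$ in (1). For Gaussian noise there is a better choice.

**Definition 3 (Log-Concave Denoising).** $\mathcal P$ is a *log-concave denoising distribution* if its two views, in either order, can be written as $u$ and $v=A(u)+\zeta$. Here $A$ is any map into $\mathbb R^d$, the noise $\zeta\sim\mathcal N(0,I_d)$ is independent of $u$, and $v$ is required to have a log-concave density.

By Prékopa's theorem, the requirement holds whenever $u$ is log-concave and $A$ is affine. This covers denoising at any noise level, noisy deblurring, and noisy inpainting with a fixed mask. Our results are unchanged by invertible transformations of either view. They therefore also cover every nondegenerate jointly Gaussian pair, and nonlinear invertible observations of all these models.

**Theorem 3 (Smoothing under Gaussian Noise).** *For every log-concave denoising distribution, every task $h$ and every $\lambda\ge1$,*
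$$S_\lambda(h)\le36\sqrt\lambda\,\alpha(h).$$

Using this in place of (1) removes the square.

**Corollary 2 (Optimality of Label-Free Pretraining).** *For log-concave denoising distributions, Corollary 1 holds with error $C(K\alpha(h)+\varepsilon)$. Moreover, for $K\ge C$ and $0\le\varepsilon\le1/2$,*
$$c\,r(CK^2,C\varepsilon)\ \le\ N(K,\varepsilon)\ \le\ C\,r(cK^2,c\varepsilon).$$

Thus a convex quantity computed from pretext data alone gives the label complexity. The statement holds for each distribution separately, in any dimension, and however badly CI fails.

## 5 DOWNSTREAM DATA PROVABLY HELP UNDER MASKING

Let $\mathcal P_{D,\delta}$ be the distribution in which $x$ is uniform on $\{\pm1\}^D$ and $z$ is obtained by setting each coordinate to zero independently with probability $\delta$.

A *label-free probe of dimension $k$* outputs the sign of a function from a linear space of dimension at most $k$. The space is chosen, possibly at random, before any label is seen. This includes:

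- any linear classifier on $k$ pretrained features;
- any predictor that is linear in $k$ non-adaptive labels;
- any $\ell_2$-regularized linear classifier trained on $k$ non-adaptive labels, on pretrained features of any dimension.

An unpenalized intercept adds one to $k$. Selecting features with labels, as an $\ell_1$ penalty does, counts as training a processor.

**Theorem 4 (Exponential Boost).** *Let $K>2$, $\varepsilon>0$ and $\delta=4/K^2$. There is a constant $C_{K,\varepsilon}$ such that the following hold on $\mathcal P_{D,\delta}$ for every $D\ge10$.*

*(a) Some i.i.d. learner is $(K,\varepsilon)$-accurate with at most $C_{K,\varepsilon}\log D$ labels.*

*(b) Every label-free probe of dimension at most $D/10$ has error at least $1/10=K^2\alpha(h)/20$ on some task with $\alpha(h)=2/K^2$.*

On the task in (b), the learner in (a) has error at most $2/K+\varepsilon$. Its output is a one-dimensional processor that approximately meets both criteria of Teng et al. (2022). This proves that downstream data can boost SSL. It also shows that the order $K^2$ in Corollary 1 cannot be improved, even if the probe receives subexponentially many labels in $n$.

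**Remark 3.** The gap can never be more than exponential. Once its random seed is fixed, a learner with $n$ labels has at most $2^n$ possible outputs. Their span is a label-free space that contains its answer for every task.

## 6 RELATED WORKS

**Downstream Data in Pretraining.** Our question and the idea of a processor come from Teng et al. (2022), whose lower bounds concern minimizers of particular losses on constructed distributions. Baek et al. (2026) and Alyosify et al. (2026) study experimentally when downstream data should enter training.

**Theory for Self-Supervised Learning.** Lee et al. (2021), Tosh et al. (2021) and HaoChen et al. (2021) give upper bounds for linear probes under CI, redundancy and expansion, respectively. Oberman (2026) gives upper bounds for graph regularization. Luthra et al. (2026) describe which tasks the spectral subspace retains.

The closest optimality result is due to Johnson et al. (2023). They show that the eigenfunctions of $L$ minimize worst-case approximation error among linear spaces of a given dimension. Theorem 2 instead compares against all learners, on classification tasks, and counts labels. Theorem 4 shows that these two comparisons differ.

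**Linear and Nonlinear Learners.** Near-optimality of linear estimators is classical for ellipsoids and related sets (Donoho et al., 1990). For cuts in graphs, Cesa-Bianchi et al. (2010) found optimal non-adaptive queries on trees and left general graphs open. Klivans et al. (2008) related Gaussian surface area to learning through a semigroup inequality of Ledoux.

Dimension lower bounds like Theorem 4(b) are well known (Warmuth and Vishwanathan, 2005; Kamath et al., 2020). A recent version with unlimited unlabeled data appears in arXiv:2612.25634. In Theorem 4 the nonlinear learner is accurate on all tasks, with the coefficient that matches Theorem 2.

**Techniques.** Our random task combines the threshold sweep of Cheeger's inequality with the randomly shifted Gaussian projections of Datar et al. (2004). Theorem 3 combines the semigroup proof of Buser's inequality (Ledoux, 2004) with the smoothing and thresholding used in surface-area testing (Kothari et al., 2014; Neeman, 2014). The structural fact behind Theorem 4(a) is a form of Bourgain's junta theorem (Bourgain, 2002; Kindler et al., 2018). We derive it from Mossel et al. (2010) and the regularity argument of Jones (2016).

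## 7 FUTURE WORK

We have shown that downstream data improve the coefficient of $\alpha$ by at most a square root. This improvement occurs under masking, and only a constant factor is possible for log-concave denoising.

Our comparison is between guarantees of the form $K\alpha+\varepsilon$, so it does not exclude gains on a narrower family of tasks known in advance. It also assumes unlimited pretext data and unrestricted representations. Natural next steps are to treat finite pretext samples and fixed architectures, and to decide whether the factor $\log(1/\varepsilon)$ is needed for i.i.d. labels. We also do not know whether Theorem 3 holds for all jointly log-concave pairs.

# Supplementary Material

Sections A to D prove Theorems 1 to 4 in order.

## A Proof of Theorem 1

Any $k$ orthonormal functions in $U$ have $J\ge k/2$, so $\dim U\le2R_\lambda(w)$.

The operator $H=I-w+\lambda L$ is positive semidefinite, and $U$ is its spectral subspace below $1/2$. Hence, for $|f|\le1$,
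$$\operatorname{dist}(f,U)^2\le2\langle f,Hf\rangle\le2\varepsilon+2\lambda\mathcal E(f).$$
By the triangle inequality,
$$d_h:=\operatorname{dist}(h,U)^2\le4\big(S_\lambda(h)+\varepsilon\big).\tag{2}$$

**(a)** We use the main theorem of Dolbeault and Cohen (2022). For every $k$-dimensional $U\subset L^2(\mu)$ there is a random set of at most $Ck$ weighted points, with law depending only on $(U,\mu)$, such that the weighted least-squares fit $\hat f\in U$ of any $f\in L^2(\mu)$ satisfies $\mathbb E\|\hat f-f\|^2\le C\operatorname{dist}(f,U)^2$. Together with (2), this proves (a).

**(b)** Let $M=\sum_i m_i\otimes m_i$ witness flatness. Put $m(x)=(m_i(x))_i$, $B=\mathbb E\psi m^\top$ and $G=BB^\top$. For $f\in U$ we have $4\langle f,Mf\rangle\ge\|f\|^2/2$. Thus $G\succeq I/8$ and $\|G^{-1}B\|_{\rm op}^2\le8$.

The label-free function $\chi=G^{-1}Bm$ therefore satisfies, for all $e\in L^2(\mu)$,
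$$\mathbb E\chi\psi^\top=I,\qquad\|\chi(x)\|^2\le8\kappa,\qquad\|\mathbb E\chi e\|^2\le8\langle e,Me\rangle\le8\|e\|^2.$$
Start at $\beta_0=0$ and take $t$ steps, each with a fresh batch of $b=\lceil16\kappa\rceil$ examples:
$$\beta_{j+1}=\beta_j+\frac1b\sum_{i=1}^b\chi(x_i)\big(y_i-\beta_j^\top\psi(x_i)\big).$$

Write $h=\beta_*^\top\psi+e$ with $e\perp U$, so that $\|e\|^2=d_h$ and $\|\beta_*\|\le1$. Given $\beta_j$, the vector $\beta_{j+1}-\beta_*$ has mean $\mathbb E\chi e$. Its total variance is at most $(8\kappa/b)(\|\beta_j-\beta_*\|^2+d_h)$. So
$$\mathbb E\|\beta_{j+1}-\beta_*\|^2\le8d_h+\tfrac12\big(\mathbb E\|\beta_j-\beta_*\|^2+d_h\big).$$
By induction, $\mathbb E\|\beta_t-\beta_*\|^2\le17d_h+2^{-t}$. The squared error is at most $18d_h+2^{-t}$, and (2) finishes the proof. ∎

## B Proof of Theorem 2

Let $\eta=288\varepsilon$. We may assume $\eta<1$, since otherwise $w=0$ works. Let $\mathcal M$ be the set of operators $0\preceq M\preceq I$ with

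- $\operatorname{tr}M\le n$ in case (a);
- $\operatorname{tr}M\le n\ell$ in case (b);
- diagonal at most $512n$ in case (c).

For a square-integrable $\phi:\mathcal X\to\mathbb R^d$, write $W=\mathbb E\|\phi\|^2$ and $\Phi=\sum_i\phi_i\otimes\phi_i$. Then $\operatorname{tr}(M\Phi)=\sum_i\langle\phi_i,M\phi_i\rangle$. For $j\ge1$ and a subspace $V\subset\mathbb R^d$, put
$$s_j=2^{-j},\qquad e_j(V)=\mu\{x:\operatorname{dist}(\phi(x),V)>s_j\}.$$
We use two lemmas, both under the assumptions of Theorem 2.

**Lemma 1.** *Let $\|\phi(x)\|\le1$ for all $x$. There are random subspaces $V_1,V_2,\dots$ of dimension at most $n$ such that*
$$\sum_{j\ge1}s_j^2\,\mathbb Ee_j(V_j)\le\Gamma:=31K\sqrt{W\mathcal E(\phi)}+6\varepsilon.$$
*For a non-adaptive learner they can all be taken equal. For an i.i.d. learner they can instead be taken with $\mathbb E\dim V_j\le n\,\mu\{\|\phi\|>s_j/2\}$.*

**Lemma 2.** *Let $\|\phi(x)\|\le1$ for all $x$. Some $M\in\mathcal M$ satisfies $W\le4\operatorname{tr}(M\Phi)+\lambda\mathcal E(\phi)+\eta$.*

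We first deduce the theorem.

*Removing the norm bound.* Take any square-integrable $\phi$ and any $t>0$, and let $a(x)=\min\{1,t/\|\phi(x)\|\}$. Projection onto a ball is 1-Lipschitz, so $\mathcal E(a\phi)\le\mathcal E(\phi)$. Also, $M\in\mathcal M$ implies $aMa\in\mathcal M$. Applying Lemma 2 to $a\phi/t$ gives
$$\mathbb E\min\{\|\phi\|^2,t^2\}-\eta t^2\le4\sup_{M\in\mathcal M}\operatorname{tr}(M\Phi)+\lambda\mathcal E(\phi).\tag{3}$$

If $\eta>0$, choose $t$ with $\mu\{\|\phi\|>t\}\le\eta\le\mu\{\|\phi\|\ge t\}$. Let $w$ be $0$ where $\|\phi\|>t$ and $1$ where $\|\phi\|<t$. On the remaining set choose a constant value so that $\mathbb Ew=1-\eta$. The left side of (3) is then $\mathbb Ew\|\phi\|^2$. If $t=0$ this is zero and (3) is trivial.

If $\eta=0$, take $w=1$ and let $t\to\infty$. In every case,
$$\inf_{w,M}\operatorname{tr}\big((w-\lambda L-4M)\Phi\big)\le0,\tag{4}$$
where $w$ ranges over $\eta$-filters and $M$ over $\mathcal M$.

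*One filter for all $\phi$.* The $\eta$-filters form a convex, weak\* compact subset of $L^\infty(\mu)$. The set $\mathcal M$ is convex and bounded in Hilbert–Schmidt norm. It is also closed, because the trace is lower semicontinuous on positive operators, and the diagonal condition says that $\operatorname{tr}(1_AM1_A)\le512n\,\mu(A)$ for every set $A$. So $\mathcal M$ is weakly compact.

The expression in (4) is continuous and affine in $(w,M)$. It is linear in $\Phi$, which ranges over the convex cone of positive finite-rank operators. By Sion's minimax theorem, one pair $(w,M)$ makes it nonpositive for all $\Phi$. That is,
$$w-\lambda L\preceq4M.$$
This is (c). It also gives $R_\lambda(w)\le4\operatorname{tr}M$, which is (a) and (b). ∎

### B.1 Proof of Lemma 1

Draw independently a scale $s$ with density $2s$ on $(0,1]$, a vector $\xi\sim\mathcal N(0,I_d)$, and a shift $\theta$ uniform on $[0,1]$. Define the random task
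$$h(x)=\begin{cases}(-1)^{\lfloor\langle\xi,\phi(x)\rangle/s+\theta\rfloor}&\text{if }\|\phi(x)\|>s,\\ 1&\text{otherwise.}\end{cases}$$

*The task has small disagreement.* Fix $x,x'$ with $a=\|\phi(x)\|\le b=\|\phi(x')\|$. Let $\Delta=\|\phi(x)-\phi(x')\|\ge b-a$.

If $s\ge b$, the labels agree. If $s<a$, they can differ only when an integer separates the two arguments of the floor. Averaging over $\theta$ and $\xi$, this has probability at most $\Delta/s$. Hence
$$\Pr[h(x)\ne h(x')]\le\int_0^a\frac\Delta s\,2s\,ds+(b^2-a^2)\le2(a+b)\Delta.$$
Average over positive pairs. Since $\mathbb E\Delta^2=2\mathcal E(\phi)$, Cauchy–Schwarz gives
$$\mathbb E\alpha(h)\le4\sqrt{2W\mathcal E(\phi)}.\tag{5}$$

*The learner errs away from the span of its examples.* Run the learner on $h$. Let $V$ be the span of the vectors $\phi(x_i)$ over the labeled inputs with $\|\phi(x_i)\|>s$. Condition on the learner's seed, on $s$ and $\theta$, and on the numbers $\langle\xi,\phi(x_i)\rangle$ for these inputs. This information determines all observed labels and the output.

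Each query is determined by the information preceding it, and reveals at most one more linear functional of $\xi$. By induction on the queries, the component of $\xi$ in $V^\perp$ is conditionally a standard Gaussian on $V^\perp$.

Now suppose $\operatorname{dist}(\phi(x),V)>s$. Then $\|\phi(x)\|>s$, so $h(x)=(-1)^{\lfloor Y\rfloor}$ for a conditionally Gaussian $Y$ of variance at least one. Replacing $Y$ by $Y+1$ flips this sign, so
$$\big|\mathbb E(-1)^{\lfloor Y\rfloor}\big|\le d_{\rm TV}(Y,Y+1)\le(2\pi)^{-1/2}<\tfrac12.$$
The learner therefore errs at $x$ with conditional probability at least $1/4$.

Let $V_j$ have the law of $V$ given $s\in(s_j/2,s_j]$. This event has probability $\frac34s_j^2$. Accuracy and (5) give
$$\frac3{16}\sum_js_j^2\,\mathbb Ee_j(V_j)\le4K\sqrt{2W\mathcal E(\phi)}+\varepsilon,$$
which implies the stated bound.

For a non-adaptive learner, the labeled inputs are independent of $s$. We may replace every $V_j$ by the span of $\phi$ at all labeled inputs, since enlarging a subspace only decreases $e_j$. For an i.i.d. learner, $\dim V_j$ is at most the number of examples with $\|\phi\|>s_j/2$, which gives the last claim. ∎

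### B.2 Proof of Lemma 2

It suffices to find $M\in\mathcal M$ with
$$\operatorname{tr}(M\Phi)\ge W/2-12\Gamma.\tag{6}$$
Indeed, $12\Gamma\le W/4+372^2K^2\mathcal E(\phi)+72\varepsilon$, and rearranging gives the lemma.

**Cases (a) and (b).** For $\rho\in[0,1]$ and every $q\ge1$,
$$\rho^2\le s_q^2+4\sum_{j\le q}s_j^2\,1[\rho>s_j].$$
We apply this to $\rho=\operatorname{dist}(\phi(x),V)$.

In case (a), let $q\to\infty$. Some realization $V$ of the common subspace has $\mathbb E\operatorname{dist}(\phi(x),V)^2\le4\Gamma$.

In case (b), fix a realization of each $V_j$ for which $e_j(V_j)$ is at most its mean, and let $V=V_1+\dots+V_\ell$. Then $\dim V\le n\ell$ and $\mathbb E\operatorname{dist}(\phi(x),V)^2\le\varepsilon+4\Gamma\le5\Gamma$.

In both cases, let $M$ be the orthogonal projection of $L^2(\mu)$ onto $\{\langle v,\phi(\cdot)\rangle:v\in V\}$. Its trace is at most $\dim V$, so $M\in\mathcal M$. Write $P_V$ for the projection of $\mathbb R^d$ onto $V$. Computing in an orthonormal basis that extends a basis of $V$, we get
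$$\operatorname{tr}(M\Phi)\ge\mathbb E\|P_V\phi\|^2\ge W-5\Gamma,$$
which implies (6).

**Case (c).** Let $\gamma_j=s_j^2/(32n)$. By Lemma 1,
$$\sum_j\gamma_j\,\mathbb E\dim V_j\le\frac1{32}\,\mathbb E\sum_{j:\,s_j<2\|\phi(x)\|}s_j^2\le\frac W6.$$
We can therefore fix realizations of the $V_j$ with
$$\sum_j\big(12s_j^2e_j(V_j)+\gamma_j\dim V_j\big)\le12\Gamma+W/6.\tag{7}$$

The shells $A_j=\{2s_j<\|\phi\|\le4s_j\}$, $j\ge2$, partition $\{\phi\ne0\}$. Define
$$p_j=1_{A_j}P_{V_j}\phi,\qquad\Sigma_j=\mathbb Ep_jp_j^\top,\qquad\tilde p_j=(\Sigma_j+\gamma_jI)^{-1/2}p_j.$$
Let $M_j$ be the operator with kernel $\langle\tilde p_j(x),\tilde p_j(x')\rangle$. It acts on $L^2(A_j)$ and has norm $\|\mathbb E\tilde p_j\tilde p_j^\top\|_{\rm op}\le1$. Its diagonal is at most $16s_j^2/\gamma_j=512n$. The shells are disjoint, so $M=\sum_jM_j$ lies in $\mathcal M$.

Using $\sigma^2/(\sigma+\gamma)\ge\sigma-\gamma$ on the nonzero eigenvalues of $\Sigma_j$,
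$$\operatorname{tr}(M_j\Phi)=\|\mathbb E\tilde p_j\phi^\top\|_F^2\ge\|\mathbb E\tilde p_jp_j^\top\|_F^2=\operatorname{tr}\big(\Sigma_j^2(\Sigma_j+\gamma_jI)^{-1}\big)\ge\operatorname{tr}\Sigma_j-\gamma_j\dim V_j.$$
On $A_j$, outside a set of measure at most $e_j(V_j)$, we have $\|p_j\|^2\ge\|\phi\|^2-s_j^2\ge\frac34\|\phi\|^2$. Hence
$$\operatorname{tr}\Sigma_j\ge\tfrac34\mathbb E\big[\|\phi\|^21_{A_j}\big]-12s_j^2e_j(V_j).$$
Summing over $j$ and using (7) gives $\operatorname{tr}(M\Phi)\ge(\frac34-\frac16)W-12\Gamma$, which implies (6). ∎

## C Proof of Theorem 3

Let $\nu$ be the density of $v$. It is smooth, positive and log-concave. Let $Q_t$ be the Markov semigroup with generator $\Delta+\nabla\log\nu\cdot\nabla$, which preserves $\nu$.

We use three standard consequences of log-concavity (Ledoux, 2004; Bakry et al., 2014). For Lipschitz $g$ with $|g|\le1$,
$$\|\nabla Q_tg\|\le Q_t\|\nabla g\|,\qquad\|\nabla Q_tg\|\le(2t)^{-1/2},\qquad\mathbb E_\nu|g-Q_tg|\le\sqrt{2t}\;\mathbb E_\nu\|\nabla g\|.\tag{8}$$

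*A nearby function with small gradient.* Write $\alpha=\alpha(h)$. The Bayes predictor of $h(x)$ from $z$ has error at most $\alpha$. So there are sign-valued functions $a(u)$ and $b(v)$, one of which is $h$, with $\Pr[a(u)\ne b(v)]\le\alpha$. Put $q(v)=\mathbb E[a(u)\mid v]$. Then
$$\mathbb E|b-q|=\mathbb E(1-bq)=\mathbb E(1-ab)\le2\alpha.$$

Differentiating the Gaussian convolution gives
$$\nabla^2\log\nu(v)=\mathrm{Cov}(A(u)\mid v)-I,\qquad\nabla q(v)=\mathrm{Cov}(A(u),a(u)\mid v).$$
By log-concavity, $\mathrm{Cov}(A(u)\mid v)\preceq I$. Cauchy–Schwarz then gives $\|\nabla q\|\le1$.

Let $g$ be $2q$ clipped to $[-1,1]$. Then $|b-g|\le2|b-q|$. Almost everywhere, $\|\nabla g\|\le2\cdot1[|q|\le1/2]\le4|b-q|$. Therefore
$$\mathbb E|b-g|\le4\alpha,\qquad\mathbb E\|\nabla g\|\le8\alpha.$$

*Smoothing.* Let $G=Q_{\lambda/2}\,g$ and $F(u)=\mathbb E[G(v)\mid u]$. Both take values in $[-1,1]$. By (8),
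$$\mathbb E|g-G|\le8\sqrt\lambda\,\alpha,\qquad\mathbb E\|\nabla G\|^2\le\lambda^{-1/2}\,\mathbb E\|\nabla g\|\le8\alpha/\sqrt\lambda.$$
The Gaussian Poincaré inequality, applied conditionally on $u$, gives $\mathbb E(G(v)-F(u))^2\le8\alpha/\sqrt\lambda$.

Take $f=G$ if $x=v$, and $f=F$ if $x=u$. The other function predicts $f(x)$ from $z$, so $\mathcal E(f)\le8\alpha/\sqrt\lambda$. Moreover,
$$\mathbb E|b-G|\le(4+8\sqrt\lambda)\alpha,\qquad\mathbb E|a-F|\le\mathbb E|a(u)-G(v)|\le(6+8\sqrt\lambda)\alpha.$$
In both cases $\mathbb E(h-f)^2\le2\mathbb E|h-f|\le28\sqrt\lambda\,\alpha$. Adding $\lambda\mathcal E(f)\le8\sqrt\lambda\,\alpha$ proves the theorem. ∎

## D Proof of Theorem 4

Under $\mathcal P_{D,\delta}$, the coordinates of a positive pair are independent, each with correlation $1-\delta$. For $f:\{\pm1\}^D\to[0,1]$ with Fourier coefficients $\hat f(S)$, write $\mathrm{Stab}_\rho(f)=\sum_S\rho^{|S|}\hat f(S)^2$. With $f=(1+h)/2$,
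$$\alpha(h)=2\big(\mathbb Ef-\mathrm{Stab}_{1-\delta}(f)\big).$$

### D.1 Proof of Part (a)

Let $F$ be the standard normal distribution function. Let $\Lambda_\rho(p)$ be the probability that two standard Gaussians with correlation $\rho$ are both below $F^{-1}(p)$. Call $f$ *$\tau$-regular* if $\sum_{S\ni i,\,|S|\le1/\tau}\hat f(S)^2\le\tau$ for every $i$.

We use the Majority Is Stablest theorem (Mossel et al., 2010, Theorem 4.4). For every $\rho\in(0,1)$ and $\eta>0$ there is $\tau>0$, independent of $D$, such that every $\tau$-regular $f:\{\pm1\}^D\to[0,1]$ satisfies $\mathrm{Stab}_\rho(f)\le\Lambda_\rho(\mathbb Ef)+\eta$. We apply it with $\rho=1-\delta$ and $\eta=\varepsilon/(6K)$.

*Regular tasks with small disagreement are nearly constant.* The derivative
$$\Lambda_\rho'(p)=2F\Big(F^{-1}(p)\sqrt{\tfrac{1-\rho}{1+\rho}}\Big)$$
is increasing, so $p-\Lambda_\rho(p)$ is concave. It vanishes at $0$ and $1$, and equals $\arccos(\rho)/(2\pi)$ at $1/2$. Since $\arccos(1-\delta)\ge\sqrt{2\delta}$,
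$$2\big(p-\Lambda_\rho(p)\big)\ge\frac{2\sqrt{2\delta}}\pi\min\{p,1-p\}\ge\frac1K\min\{p,1-p\}.$$
Thus, if $f$ is $\tau$-regular, the best constant classifier has error at most $K(\alpha(h)+2\eta)$.

*Every task splits into mostly regular pieces.* For any $r\in(0,1)$, fixing coordinate $i$ to a uniform value increases the expected value of $\mathrm{Stab}_r$ by
$$\sum_{S\ni i}\big(r^{|S|-1}-r^{|S|}\big)\hat f(S)^2\ge0.\tag{9}$$
Grow a decision tree in rounds. While the irregular leaves have total mass above $\eta$, split each of them on a coordinate that violates regularity.

By (9), each round increases the average of $\mathrm{Stab}_{1/2}$ over the leaves by at least $\eta\tau2^{-1/\tau}$. This average lies in $[0,1]$. The depth is therefore at most $t=\lceil2^{1/\tau}/(\eta\tau)\rceil$.

By (9) with $r=1-\delta$, the average disagreement of the restricted tasks is at most $\alpha(h)$. Labeling each leaf by its majority gives error at most
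$$K\alpha(h)+2K\eta+\eta\le K\alpha(h)+\varepsilon/2.$$

*The learner.* There are at most $(D+2)^{2^{t+1}}$ trees of depth at most $t$, and $t$ depends only on $K$ and $\varepsilon$. By Hoeffding's inequality and a union bound, empirical risk minimization over these trees has expected excess error at most $\varepsilon/2$ with $C_{K,\varepsilon}\log D$ i.i.d. labels. ∎

### D.2 Proof of Part (b)

Consider the tasks $h_i(x)=x_i$. Each has $\alpha(h_i)=\delta/2=2/K^2$.

Fix the probe's random seed and run it on all $D$ tasks. The outputs have the form $\hat h_i(x)=\operatorname{sign}\langle\beta_i,\psi(x)\rangle$ for one map $\psi$ into $\mathbb R^k$, with $k\le D/10$.

Homogeneous halfspaces in $\mathbb R^k$ have VC dimension at most $k$. By Sauer's lemma, the vector $(\hat h_1(x),\dots,\hat h_D(x))$ takes at most
$$\sum_{j\le k}\binom Dj\le2^{DH_2(1/10)}$$
values as $x$ varies, where $H_2$ is the binary entropy.

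Let $\bar e$ be the average error over the $D$ tasks. Fano's inequality and the concavity of $H_2$ give
$$D=H(x)\le H\big(\hat h_1(x),\dots,\hat h_D(x)\big)+\sum_iH\big(x_i\mid\hat h_i(x)\big)\le DH_2(1/10)+DH_2(\bar e).$$
Since $H_2(1/10)<1/2$, this forces $\bar e\ge1/10$. Averaging over the seed, some task $h_i$ has expected error at least $1/10$. ∎
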